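# Destructive nodes in multi-agent controllability of almost all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Chen and Yu showed that on connected graphs of five nodes, leader-follower controllability is decided by groups of at most four destructive nodes. This paper carries their criterion to simple undirected graphs of arbitrary order $N$ and estimates how often it fails as $N\to\infty$. Suppose there are $n\ge6$ followers and at least $l_0$ leaders, where $l_0$ is an absolute constant that is not computed. Among connected labelled graphs, the uncontrollable ones then form a fraction asymptotic to $\binom n2 2^{2-N}$. Those missed by the criterion form a fraction asymptotic to $\frac{250}{9\pi^2N^2}\binom n6(5/16)^{N-6}$. The main step shows that, for each fixed $A$ and outside a fraction $e^{-AN}$ of graphs, every Laplacian eigenvector has boundedly many zero entries or boundedly many nonzero entries. A weaker estimate holds for any number of leaders: all but a fraction $\exp(-c\sqrt{N/\log N})$ of graphs are controllable from every single node.

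## 1 Introduction

A graphical test for controllability tells a designer which agents are responsible for a loss of control. Such a test is most useful when it involves only a few agents at a time. This paper asks how much of the uncontrollability of large networks can be explained by small groups of agents.

The leader-follower problem was posed by Tanner [19]. Algebraic conditions in terms of the Laplacian were given in [18, 12]. Obstructions from symmetries and partitions were developed in [18, 1], and paths and cycles were settled in [17]. Ji, Chen and Yu [10] introduced double, triple and quadruple destructive nodes. They characterized controllability for at most three followers in any connected graph, and for every choice of leaders on five nodes. Graphs of six nodes were treated in [11]. Dai, Yu and Xie [6] showed that a destructive triple is never minimal.

For large graphs, O'Rourke and Touri [16] obtained controllability with high probability for adjacency dynamics. The Laplacian is harder because its diagonal depends on its other entries. The closest result is due to Christoffersen, Luh, Nguyen and Wang [5, Theorem 2.7]. For fixed edge probability and any $A$, they showed that with probability $1-N^{-A}$ no Laplacian eigenvector has two very small entries, so any two leaders suffice. They also expected that no such entry occurs, which would cover a single leader. Exponential estimates are known for the singularity of symmetric matrices with independent entries [3, 14, 15], but these concern one prescribed eigenvalue.

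Here the criterion of [10] is extended to graphs of every order. It is exact for at most four followers, which includes the five-node theorem. When the number of leaders exceeds an absolute constant, Theorem 2 finds the fraction of exceptions, including its leading constant. The rates $1/2$, $3/8$ and $5/16$ that appear are those of the expansion proposed by Arratia and DeSalvo [2] for singular sign matrices. Theorem 3 gives an exponential bound for two leaders and shows that almost all graphs are controllable from any single leader. For edge probability $1/2$, this confirms the expectation of [5] as far as exact zeros are concerned.

Several ideas are borrowed. The exchange of rows for lazier ones is due to Kahn, Komlós and Szemerédi [13], and Lemmas 3 and 4 are finite-field counterparts of the estimates of Hunter, Kwan, Sauermann and Sawhney [9]. Counting modulo a prime follows [7]. Comparison with a matrix having only off-diagonal blocks follows [3], and reshuffling the neighbors of two nodes follows [5].

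## 2 Preliminaries

Let $\mathcal G$ be a simple undirected graph on a fixed set $\mathcal V$ of $N=n+l$ nodes, with $n$ followers and $l\ge1$ leaders. Its adjacency entries are $a_{uv}$ and its Laplacian is $L$. The followers obey
$$\dot x=-\mathcal Fx-\mathcal Rz,\tag{1}$$
where $\mathcal F$ and $\mathcal R$ are the follower-follower and follower-leader blocks of $L$, and the leader state $z$ is the input. The principal submatrix of $L$ on $I\subset\mathcal V$ is $L[I]$. Its eigenvalues lie in $[0,N]$.

Probabilities refer to the uniform distribution on labelled graphs, so the $a_{uv}$ are independent fair bits. Such a graph is connected with probability $1-O(N2^{-N})$. Logarithms are natural.

**Proposition 1** ([12]). *System (1) is controllable if and only if no eigenvector of $L$ vanishes on all leaders.*

This is the Popov–Belevitch–Hautus test, and it does not require connectedness.

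**Proposition 2.** *Let $I,T\subset\mathcal V$ be disjoint and let $R$ be the $I\times T$ adjacency block. Put $E=\ker(L[I]-\lambda)$ and $E^+=\ker(L[I\cup T]-\lambda)$. Then extension by zero identifies $E\cap\ker R^\top$ with $\{x\in E^+:x|_T=0\}$, and*
$$\dim E\ge\dim E^+-|T|+2\dim R^\top E.\tag{2}$$

*Proof.* The identification follows from the block form of $L[I\cup T]$. Put $r=\dim R^\top E$. Every $x\in E^+$ satisfies $(L[I]-\lambda)x|_I=Rx|_T$, so $x|_T\perp R^\top E$. Hence $\dim E-r=\dim(E\cap\ker R^\top)\ge\dim E^+-(|T|-r)$. ∎

Let $\xi(t)$ be the difference of two independent Poisson variables of mean $t/2$. For a finite family $Y=(Y_i)$ in a finitely generated abelian group, and independent copies $\xi_i$ of $\xi(t)$, define
$$\rho_t(Y)=\mathbb P\Big(\sum_i\xi_iY_i=0\Big)=\int\exp\Big(-t\sum_i\big(1-\operatorname{Re}\chi(Y_i)\big)\Big)\,d\chi.$$
The integral is the average over all characters. A vector is regarded as the family of its entries, and a matrix as the family of its rows. An *atom* is the probability of a single value. The first three facts below follow from Fourier inversion.

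- **(P1)** $\rho_t(Y)$ is nonincreasing in $t$ and bounds every atom of $\sum\xi_iY_i$.
- **(P2)** For independent fair bits $a_i$, every atom of $\sum a_iY_i$ is at most $\rho_{1/4}(Y)$. Indeed, $|1+z|/2\le e^{-(1-\operatorname{Re}z)/4}$ for $|z|=1$.
- **(P3)** Suppose each member of $Y'$ is a signed sum of at most $k$ members of $Y$, and each member of $Y$ is used at most $k$ times. Then $\rho_{k^2t}(Y)\le\rho_t(Y')$. Indeed, $1-\operatorname{Re}(z_1\cdots z_k)\le k\sum(1-\operatorname{Re}z_i)$ on the unit circle.
- **(P4)** Over any field, a vector with independent entries whose atoms are at most $\alpha$ lies in a given affine subspace of codimension $k$ with probability at most $\alpha^k$. This is because $k$ of its entries are then determined by the others. For $\xi(t)$ with $t\le1$, over $\mathbb Q$ or $\mathbb F_p$, one may take $\alpha=e^{-t/3}$, by (P1) and $\mathbb P(\xi(t)=\pm1)\ge te^{-t}$.

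Write $\mathbf H$ for Shannon entropy. For independent $X,X'$ with laws $\mu,\mu'$, put
$$\operatorname{dist}(\mu,\mu')=\mathbf H(X-X')-\tfrac12\mathbf H(X)-\tfrac12\mathbf H(X')\ge0.$$

**Proposition 3** (Green, Manners and Tao [8, Proposition 1.3]). *There is an absolute $\varepsilon_0>0$ with the following property. If finitely supported laws $\mu,\mu'$ on an abelian group satisfy $\operatorname{dist}(\mu,\mu')\le\varepsilon_0$, then the uniform law $\nu$ on some finite subgroup satisfies $\operatorname{dist}(\mu,\nu)\le12\operatorname{dist}(\mu,\mu')$.*

## 3 Controllability destructive nodes

### 3.1 Double, quadruple and sextuple destructive nodes

**Definition 1.** A set $S$ of $2j$ nodes is *balanced* if it splits into two parts of size $j$ such that:

- (a) every node outside $S$ has equally many neighbors in the two parts;
- (b) $o_v+2c_v$ is the same for all $v\in S$, where $o_v$ and $c_v$ count the neighbors of $v$ outside $S$ and in the opposite part, respectively.

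Balanced sets of two and six nodes are *double* (DCD) and *sextuple* (SCD) *controllability destructive nodes*. Four nodes are *quadruple* (QCD) *controllability destructive nodes* if they are balanced, or if some automorphism exchanges them in two pairs and fixes all other nodes.

A *sign vector of order $j$* has $j$ entries $1$, $j$ entries $-1$, and zeros elsewhere. Conditions (a) and (b) say exactly that the sign vector of the splitting is an eigenvector of $L$. Such eigenvectors were studied in [4]. DCD nodes have the same meaning as in [10]: transposing them is an automorphism. The definition of QCD nodes replaces the five-node list of [10].

**Lemma 1.** *If the followers contain DCD, QCD or SCD nodes, then an eigenvector is supported within those nodes and (1) is uncontrollable. If $\mathcal G$ is connected and $n\le4$, then (1) is controllable if and only if the followers contain neither DCD nor QCD nodes.*

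*Proof.* (*Necessity*) A balanced set carries a sign eigenvector. For an automorphism exchanging two pairs, the vectors that it negates form a nonzero $L$-invariant space supported on these pairs. Proposition 1 applies in both cases.

(*Sufficiency*) Let an eigenvector $y$ have support $S$ among the followers. By connectedness, $y\perp\mathbf 1$, so $|S|\ge2$. The entries of $y$ also sum to zero over the neighbors of any node outside $S$. Such a node therefore cannot have exactly $1$ or $|S|-1$ neighbors in $S$.

**Case I.** Every outside node is adjacent to all or none of $S$. Then automorphisms of the subgraph on $S$ extend to $\mathcal G$. Every graph on two, three or four nodes admits a transposition, except the four-node path, whose reflection exchanges two pairs.

**Case II.** Otherwise $|S|=4$ and, after relabelling, $y|_S=(\alpha,-\alpha,\beta,-\beta)$. If $|\alpha|=|\beta|$, then $S$ is balanced. If not, every outside neighborhood meets $S$ in a union of the pairs $\{1,2\}$ and $\{3,4\}$. Let $c_i$ count the neighbors of $i$ in the other pair. Adding the eigen-equations at $1$ and $2$ gives
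$$\alpha(c_1-c_2)=\beta(c_3-c_4).$$
The two differences have equal parity and modulus at most $2$. Since $|\alpha|\ne|\beta|$, both vanish. The pairs are thus joined by no edges, a perfect matching, or all four edges, and $(12)(34)$ is an automorphism. ∎

**Example 1.** The bound on $n$ cannot be dropped. On the path of nine nodes, take the leaders $2,5,8$. The eigenvector $(1,0,-1,-1,0,1,1,0,-1)$ shows that the followers are SCD nodes. An eigenvector of a path cannot vanish at an end or at two adjacent nodes, so here it has at least five nonzero entries. Hence there are no DCD or QCD nodes.

Put $\omega_j=\binom{2j}j4^{-j}$, so that $\omega_1=1/2$, $\omega_2=3/8$ and $\omega_3=5/16$.

**Lemma 2.** *Fix $s$ and let $N\to\infty$.*

1. *Except with probability $O(N^s(9/32)^N)$, every eigenvector orthogonal to $\mathbf 1$ with at most $s$ nonzero entries is a multiple of a sign vector of order $1$, $2$ or $3$.*
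2. *A given sign vector $y$ of order $j\le3$ is an eigenvector with probability*
$$(1+o(1))\Big(\frac{2j-1}{\pi jN}\Big)^{j-1}\omega_j^{N-2j}.$$
3. *Given the event in 2, with probability $1-o(1)$ the graph is connected and every eigenvector with at most six nonzero entries is a multiple of $y$.*

*Proof.* 1) Let $y\perp\mathbf 1$ have support $S$ of size $k$. Symmetric difference with $\{v:y_v<0\}$ maps the zero-sum subsets of $S$ onto the sets $T$ with $\sum_T|y_v|=\frac12\sum_S|y_v|$. These form an antichain closed under complementation, so their number is even. By Sperner's theorem it is at most $\binom k{\lfloor k/2\rfloor}$, with equality only for a full middle layer. Equality forces $k$ to be even and all $|y_v|$ to agree.

For other vectors with $k=3,4,5,6$, the number is therefore at most $2,4,8,18$, respectively. For $k\ge7$, the proportion of zero-sum subsets is at most $35/128$. Apart from the three listed types, it is thus at most $9/32$. The neighborhoods in $S$ of the outside nodes are independent and uniform, and each must have zero sum. There are $O(N^s)$ choices of $S$ and of a family of its subsets, which proves 1.

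2) Let $S$ be the support of $y$. Condition (a) has probability $\omega_j^{N-2j}$, and for $j=1$ it implies (b). Let $j\ge2$. Given (a) and the subgraph on $S$, the vector $(o_v)$ is a sum of $N-2j$ independent steps, uniform on $\{0,1\}^S\cap y^\perp$. The steps include $0$ and generate $\mathbb Z^S\cap y^\perp$, a lattice of covolume $\sqrt{2j}$. Flipping the bits in one part turns a step into a uniform $j$-subset of $S$. Its covariance is therefore $j/(4j-2)$ times the identity on $y^\perp$.

Now project orthogonally along $\mathbf 1$. The steps become centered and generate a lattice of rank $2j-2$ and covolume $1$. Condition (b) asks their sum to equal the projection of $(-2c_v)$. This is a lattice point because $(c_v)\perp y$. The lattice local limit theorem gives probability $(1+o(1))(2\pi Nj/(4j-2))^{-(j-1)}$.

3) Let $y'$ have support $S'$ of size at most six and not be a multiple of $y$. The binary vectors on $S\cup S'$ orthogonal to $y$ span $y^\perp$, so one of them is not orthogonal to $y'$. The proportion orthogonal to both is at most $\omega_j-2^{-12}$. The probability that, for some such $y'$, all nodes outside $S\cup S'$ have neighborhoods orthogonal to both is therefore $O(N^6(\omega_j-2^{-12})^N)$. This is negligible compared with 2.

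This excludes a second eigenvector of small support. Taking $y'$ to be a coordinate vector, it also excludes a node of $S$ without outside neighbors. Finally, $\mathcal G-S$ is independent of the event in 2 and is connected with probability $1-o(1)$. ∎

### 3.2 Arithmetic structure of eigenvectors

It remains to exclude eigenvectors of large support. The aim of this subsection is to show that a random neighborhood is very unlikely to be orthogonal to such a vector.

#### 3.2.1 Two estimates modulo a prime

**Lemma 3.** *There is an absolute $\gamma\in(0,1)$ such that the following holds for every prime $p$. Let a family $Y$ in $\mathbb F_p^k$ contain $b\ge1$ disjoint subfamilies, each consisting of $r\ge1$ linearly independent vectors. If $\rho_t(Y)\ge p^{-r/2}$, then*
$$\rho_t(Y)\le e^{-\gamma r\min(1,bt)}\rho_{t/2}(Y).$$

*Proof.* For $\theta\in\mathbb F_p^k$ put $Q(\theta)=\sum_i(1-\cos(2\pi\,\theta\cdot Y_i/p))$. Let $Z(t)=\sum_\theta e^{-tQ(\theta)}=p^k\rho_t(Y)$ and $\Delta=\log(Z(t/2)/Z(t))$. Take independent $\theta,\theta'$ with law $e^{-tQ}/Z(t)$. Then
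$$\mathbf H(\theta)=\log Z(t)+t\,\mathbb EQ(\theta),\qquad \Delta=\log\mathbb Ee^{tQ(\theta)/2}\ge\tfrac t2\,\mathbb EQ(\theta).\tag{3}$$
Applying $1-|z|^2\le2(1-\operatorname{Re}z)$ to the Fourier coefficients of $\theta$ gives $\mathbb EQ(\theta-\theta')\le2\mathbb EQ(\theta)$. Nonnegativity of relative entropy gives $\log Z(t/2)\ge\mathbf H(\theta-\theta')-\frac t2\mathbb EQ(\theta-\theta')$. Consequently $\Delta\ge\mathbf H(\theta-\theta')-\mathbf H(\theta)$.

Among the $b$ subfamilies, select the one contributing least to $\mathbb EQ(\theta)$. Use its forms $\theta\cdot Y_i$ as the first $r$ members of a coordinate system $\theta_1,\dots,\theta_k$. Let $\mu_j$ be the conditional law of $\theta_j$ given the earlier coordinates, and define $\mu_j'$ likewise. The chain rule, and the fact that conditioning reduces entropy, yield
$$\Delta\ge\sum_{j=1}^k\mathbb E\operatorname{dist}(\mu_j,\mu_j').\tag{4}$$

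Assume $\Delta\le btr/24$, since otherwise the claim holds. Choose $j$ uniformly in $\{1,\dots,r\}$. By (3), $\mathbf H(\theta)\ge(k-r/2)\log p$, so $\mathbb E\mathbf H(\mu_j)\ge\frac12\log p$. Hence $\mathbf H(\mu_j)\ge\frac14\log p>\frac18$ with probability at least $1/3$. Again by (3),
$$\mathbb E\big(1-\cos(2\pi\theta_j/p)\big)\le\frac{2\Delta}{btr}\le\frac1{12}.$$
So with probability at least $5/6$, this cosine has $\mu_j$-mean at least $1/2$. Its mean under the uniform law is zero, and Pinsker's inequality then gives $\log p-\mathbf H(\mu_j)\ge1/8$.

Both conclusions hold with probability at least $1/6$. The distances from $\mu_j$ to the uniform laws on the two subgroups of $\mathbb F_p$ are $\frac12\mathbf H(\mu_j)$ and $\frac12(\log p-\mathbf H(\mu_j))$, and both are then at least $1/16$. Proposition 3 gives $\operatorname{dist}(\mu_j,\mu'_j)\ge\min(\varepsilon_0,1/192)$. By (4), one may take $\gamma=\frac16\min(\varepsilon_0,1/192)$. ∎

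**Lemma 4.** *Fix $0<t\le1$ and put $c(t)=\gamma t/24$. Let $H$ be an $h\times h$ matrix over $\mathbb F_p$ with independent entries $\xi(t)$. If $h$ is large in terms of $t$ and $p^k\le e^{c(t)h}$, then*
$$\sum_{Y\in\mathbb F_p^{h\times k}}\rho_t(Y)^h=\mathbb E|\ker H|^k\le6^hp^{k^2/2}.$$

*Proof.* Both sides of the equality give the expected number of solutions of $HY=0$. For a subspace $W$ of codimension $q\ge1$, let $\pi_t(W)$ be the probability that a row lies in $W$. This is $\rho_t$ of the images of the coordinate vectors in $\mathbb F_p^h/W$. Put $\tau=\max(e^{-th/24},p^{-q/2})$.

**Case I.** $\pi_t(W)<\tau$. A row space of codimension $q$ is spanned by $h-q$ rows and contains the other $q$. Row spaces of this kind have total probability at most $2^h\tau^q$.

**Case II.** $\pi_t(W)\ge\tau$. Then $q\le h/8$ by (P4), and Lemma 3 gives $\pi_t(W)\le e^{-\gamma tq}\pi_{t/2}(W)$. Draw $u=\lfloor h/2\rfloor$ further independent rows with entries $\xi(t/2)$. Each lies in the span of its predecessors with conditional probability at most $e^{-th/12}\le\frac12\pi_{t/2}(W)$. So they are linearly independent members of $W$ with probability at least $(\pi_{t/2}(W)/2)^u$.

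If $H$ also has row space $W$, then some $h-q-u$ of its rows complete these to a basis, and its other rows lie in $W$. Let $\sigma(W)$ be the probability that the new rows and the first $h-q-u$ rows of $H$ span $W$. Then
$$\mathbb P(\operatorname{row}H=W)\,\big(\pi_{t/2}(W)/2\big)^u\le2^h\sigma(W)\,\pi_t(W)^u.$$
Since $\sum_W\sigma(W)\le1$, this case contributes at most $4^he^{-\gamma tqu}$.

Thus $H$ has corank $q$ with probability at most $5^h(e^{-c(t)hq}+p^{-q^2/2})$. Multiplying by $p^{kq}$ and summing gives $\mathbb E|\ker H|^k\le1+h5^h(1+p^{k^2/2})$, which suffices. ∎

#### 3.2.2 Laplacians with a fixed diagonal perturbation

Let $I$ have $m$ nodes, fix $\delta\in\mathbb Z^I$, and put
$$B=(\text{Laplacian of a uniform graph on }I)+\operatorname{diag}(\delta).$$
Thus $B\mathbf 1=\delta$. Given the adjacencies not inside $I$, the matrix $L[I]$ has this form. Fix also $D\subset I$ with $|D|\ge0.495m$. All constants and thresholds below are independent of $\delta$, $D$ and the field.

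Over a field $\mathbb F$, put $\mathcal C=\operatorname{span}(\mathbf 1,\delta)$. For $D'\subset I$ define
$$K=\{x:\ x|_{D'}=0,\ (Bx)|_{D'}\in\mathcal C|_{D'}\},\qquad\mathcal N(D')=\{x\in K:\ Bx\in K+\mathcal C\}.$$

**Lemma 5.** *Fix an integer $\kappa\ge1$. For large $m$ and any given $D'$ with $|D'|\ge0.49m$,*
$$\mathbb P\big(\dim\mathcal N(D')\ge3\kappa-2\big)\le2^{-\kappa m/200}.$$

*Proof.* Shrinking $D'$ enlarges $\mathcal N(D')$, so assume $|D'|=\lceil0.49m\rceil$. Split $I\setminus D'$ into $P_1,P_2,P_3$ with $|P_1|=|P_2|=\lceil0.03m\rceil$. The space $K$ depends only on the independent columns $a_u=(a_{uv})_{v\in D'}$ with $u\notin D'$.

For $i=1,2$, let $K_i$ consist of the vectors of $K$ that are constant on $P_i$. These correspond to the linear relations modulo $\mathcal C|_{D'}$ among $\sum_{u\in P_i}a_u$ and the $a_u$ with $u\notin D'\cup P_i$. There are at most $0.48m+1$ such columns. If $\dim K_i\ge\kappa$, then $\kappa$ of them lie in the span of the rest and $\mathcal C|_{D'}$. By (P4) this has probability at most $m^\kappa2^{-\kappa(0.01m-2)}$.

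Now fix columns for which $\dim K_1,\dim K_2<\kappa$. Choose $Q\subset I\setminus D'$ with $|Q|<\kappa$ so that restriction to $P_1\cup Q$ is injective on $K$. Put $P_i'=P_i\setminus Q$, and fix all adjacencies except those between $P_2'$ and $P_3'$. For each $v\in P_3'$ there is a linear form $\phi_v$ with $x_v=\phi_v(x|_{P_1\cup Q})$ on $K$. On $K\times\mathcal C$ define
$$\psi_v(x,w)=(Bx-w)_v-\phi_v\big((Bx-w)|_{P_1\cup Q}\big).$$
This is a fixed form plus $\sum_{u\in P_2'}a_{uv}(x_v-x_u)$, so the random forms $\psi_v$ are independent.

Call a subspace of $K\times\mathcal C$ *large* if its projection to $K$ has dimension at least $3\kappa-2$. The vectors of $K$ constant on $P_2'$ form a space of dimension at most $2\kappa-2$. On a fixed large subspace, the forms $x_v-x_u$ with $u\in P_2'$ therefore have rank at least $\kappa$. By (P4), $\psi_v$ vanishes on it with probability at most $2^{-\kappa}$.

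If $\dim\mathcal N(D')\ge3\kappa-2$, the common kernel of the $\psi_v$ is large. It is cut out by at most $\dim K+2\le0.04m$ of them, which can be chosen in at most $2^{m/4}$ ways. At least $0.4m$ other forms must vanish on it. This has probability at most $2^{m/4-0.4\kappa m}$. Adding the three bounds completes the proof. ∎

The space $\mathcal N(D')$ is used in two ways.

- **(R1)** Suppose $\dim\mathcal N(D')<3\kappa-2$, and let a subspace $W$ satisfy $BW\subset W+\mathbb F\mathbf 1$ and $\dim W|_{D'}\le r$. Then $\dim W\le3(r+\kappa)$. Indeed, $x\mapsto(x,Bx,B^2x)|_{D'}$ has rank at most $r+(r+1)+(r+2)$ on $W$, and its kernel lies in $\mathcal N(D')$.
- **(R2)** Suppose $\mathcal N(D')=0$ over $\mathbb R$ and $By-\lambda y\in\mathbb R\mathbf 1$. If $y$ equals a constant $\alpha$ on $D'$, then $y=\alpha\mathbf 1$. Indeed, $x=y-\alpha\mathbf 1$ satisfies $Bx\in\lambda x+\mathcal C$, so $x\in\mathcal N(D')$.

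**Lemma 6.** *For all $A,C\ge1$ there are an integer $b\ge1$ and $c_1\in(0,1)$ such that the following holds for large $m$. Let $1\le r\le d\le Cr$ and $b(r+1)\le m/4$, and let $p$ be a prime with $p^d\le e^{c_1m}$. With probability at least $1-e^{-Am}$, no $Y\in\mathbb F_p^{I\times d}$ has all of these properties:*

1. *$BY=Y\Lambda+\mathbf 1\beta^\top$ for some $\Lambda$ and $\beta$;*
2. *$\rho_{1/4}(Y|_D)\ge p^{-r/2}$;*
3. *$D$ contains $b$ disjoint sets, each indexing $r+1$ affinely independent rows of $Y$.*

*Proof.* Choose an integer $J\ge8(A+3)/\gamma$ and put
$$t_0=\tfrac1{64},\qquad t_1=2^{-J}t_0,\qquad b=1/t_1,\qquad c_1=\min\Big(\frac1{10C},\frac{c(t_1)}{16}\Big).$$
Let $h=\lfloor m/2\rfloor-1$ and $w=\lfloor m/3\rfloor$.

*Step 1.* The sets in property 3 can be chosen in at most $m^{2br}$ ways. For each choice, fix distinct nodes $u_0,\dots,u_h,v_0,\dots,v_h$ such that $v_0,\dots,v_w$ lie in $D$ and contain those sets as consecutive blocks. Let $U$ and $V$ have rows $U_i=Y_{u_i}-Y_{u_{i-1}}$ and $V_j=Y_{v_j}-Y_{v_{j-1}}$. Each pair $(U,V)$ comes from at most $p^{3d}$ matrices $Y$.

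Let $V^\circ$ consist of the first $w$ rows of $V$. It contains $b$ disjoint families of $r$ independent rows, and $\rho_{t_0}(V^\circ)\ge p^{-r/2}$ by (P3) and (P1). Call a $w\times d$ matrix with these two properties *special*.

*Step 2.* Let $e_u$ denote coordinate vectors. For fixed $Y$, the random part of $BY$ is $\sum a_{uv}T_{uv}$, where $T_{uv}=(e_u-e_v)(e_u-e_v)^\top Y$. Expansion gives
$$T_{u_iv_j}-T_{u_{i-1}v_j}-T_{u_iv_{j-1}}+T_{u_{i-1}v_{j-1}}=-(e_{u_i}-e_{u_{i-1}})V_j-(e_{v_j}-e_{v_{j-1}})U_i.$$
Each $T_{uv}$ occurs in at most four of these expressions. The $2h$ differences of coordinate vectors are linearly independent. Hence (P2) and (P3) show that, for every fixed $Z$,
$$\mathbb P(BY=Z)\le\mathbb P(HV=0,\ H^\top U=0),\tag{5}$$
where $H$ is $h\times h$ with independent entries $\xi(t_0)$. The dependent diagonal has now disappeared.

*Step 3.* Let $\mathcal E$ be the event that $HV=0$ for some $V$ with $V^\circ$ special. Write $H=[H^\circ,H']$, where $H^\circ$ has $w$ columns. On $\mathcal E$, the columns of $H^\circ V^\circ$ lie in the column space of $H'$. Given $H'$, some $h-w$ coordinates determine every vector of that space. Conditioning on the corresponding rows of $H^\circ$ shows that a fixed $V^\circ$ qualifies with probability at most $\rho_{t_0}(V^\circ)^w$. Applying Lemma 3 $J$ times, and then Lemma 4, gives
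$$\mathbb P(\mathcal E)\le e^{-\gamma Jrw}\sum_{V^\circ}\rho_{t_1}(V^\circ)^w\le e^{-\gamma Jrw}6^wp^{d^2/2}.$$

*Step 4.* Sum (5) over the choices in Step 1 and over $Y,\Lambda,\beta$. By the Cauchy–Schwarz inequality and Lemma 4 with $k=4d$, the total is at most
$$m^{2br}p^{d^2+4d}\,\mathbb E\big[|\ker H|^{2d}1_{\mathcal E}\big]\le m^{2br}\,6^{m/2}\,p^{10d^2}\,e^{-\gamma Jrm/8}.$$
Each of the first three factors on the right is at most $e^{mr}$. The total is thus at most $e^{-Am}$. ∎

**Definition 2.** A nonzero $y\in\mathbb R^I$ is *admissible* if there is an algebraic integer $\lambda$ of degree $k\le m$, with all conjugates in $[0,5m]$, such that:

- each entry of $y$ is the value at $\lambda$ of an integer polynomial of degree at most $m$ with coefficients of modulus at most $e^{m^2}$;
- either $By=\lambda y$, or $k\le\sqrt m$ and $By-\lambda y\in\mathbb R\mathbf 1$.

**Remark 1.** Let $B=L[I]$ with $m\ge N/5$ large, let $E$ be an eigenspace of $B$, and let $R$ be a binary matrix with $m$ rows. If $E\cap\ker R^\top\ne0$, it contains an admissible vector whose support contains the supports of all its members. Indeed, Cramer's rule gives a basis whose nonzero entries are signed minors. These are polynomials in $\lambda$ with coefficients at most $m!(5m+1)^m$ in modulus. A suitable combination with coefficients in $\{0,\dots,m\}$ exists, because a product of at most $m$ nonzero linear forms cannot vanish on that whole grid.

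**Proposition 4.** *For every $A\ge1$ there are $s$ and $c>0$ such that the following hold for large $m$.*

1. *With probability at least $1-e^{-Am}$, every admissible $y$ is constant on all but $s$ nodes of $D$ or satisfies $\rho_{1/4}(y|_D)\le e^{-cm}$.*
2. *With probability at least $1-2^{-m/300}$, every nonconstant admissible $y$ satisfies $\rho_{1/4}(y|_D)\le e^{-cm}$.*

*Proof.* By Lemma 5, choose $\kappa$ so large that, with probability at least $1-e^{-(A+1)m}$, the bound $\dim\mathcal N(D')<3\kappa-2$ holds for all $|D'|\ge0.49m$, over $\mathbb Q$ and every $\mathbb F_p$ with $p\le e^m$. Put $C=3\kappa+8$ and
$$r=r(d)=\max(1,\lfloor d/3\rfloor-\kappa-1),$$
so that $r\le d\le Cr$. Take $b,c_1$ from Lemma 6 with $A+3$ in place of $A$. A union bound makes its conclusion valid for all permitted $d$ and $p$, with probability at least $1-e^{-(A+1)m}$. Assume both events. Put $s=2b$, and choose $c>0$ with
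$$74bc\le0.005,\qquad74c\le c_1,\qquad4Cc\le c_1.$$

Suppose an admissible $y$ violates 1. Write $y=Y(1,\lambda,\dots,\lambda^{k-1})^\top$ with $Y$ integral. The minimal polynomial of $\lambda$ has coefficients at most $(5m+1)^m$ in modulus, so the entries of $Y$ have modulus at most $e^{m^3}$. Also $BY=Y\Lambda+\mathbf 1\beta^\top$ with integral $\Lambda,\beta$, where $\beta=0$ if $k>\sqrt m$.

Let $W$ be the rational column space of $Y$ and $d=\dim W\ge1$. Since $\rho_{1/4}(Y|_D)=\rho_{1/4}(y|_D)>e^{-cm}$, (P4) gives $\dim W|_D<12cm$. By (R1), $d\le37cm$. Thus $b(r+1)\le0.005m$ and $P:=e^{c_1m/d}\ge e^2$. Choose a prime $p\in[\sqrt P,P]$ and a subspace $\overline W\subset\mathbb F_p^I$ as follows.

**Case I.** $d\le\sqrt m$. A nonzero $d\times d$ minor of $Y$ and all nonzero differences of entries of $Y$ have $O(m^7)$ prime divisors in total. As $P\ge e^{c_1\sqrt m}$, Chebyshev's estimates allow $p$ to avoid them. Let $\overline W$ be the column space of $Y$ modulo $p$.

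**Case II.** $d>\sqrt m$. Then $\beta=0$, so $BW\subset W$. Take any prime in the interval, using Bertrand's postulate. Let $\overline W$ be the reduction of the lattice $W\cap\mathbb Z^I$.

In both cases $\dim\overline W=d$ and $B\overline W\subset\overline W+\mathbb F_p\mathbf 1$. An integer vector orthogonal to $y$ reduces to a vector orthogonal to $\overline W$. A basis matrix $\overline Y$ of $\overline W$ therefore satisfies
$$\rho_{1/4}(\overline Y|_D)\ge e^{-cm}\ge e^{-c_1mr/(4d)}\ge p^{-r/2}.$$
So $\overline Y$ lacks property 3 of Lemma 6. Remove from $D$ a maximal disjoint collection of sets indexing $r+1$ affinely independent rows. At most $b(r+1)$ nodes are removed, so the remainder $D'$ has at least $0.49m$ nodes. Its rows lie in an affine space of dimension at most $r-1$.

If $r\ge2$, then (R1) gives $d\le3(r+\kappa)<d$. If $r=1$, then $d\le C$ and Case I applies. The rows on $D'$ agree modulo $p$, so $y$ is constant on $D'$ by the choice of $p$, while $|D\setminus D'|\le s$. Both outcomes are contradictions, which proves 1.

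For 2, apply Lemma 5 over $\mathbb R$ with $\kappa=1$ to the at most $(m+1)^s$ sets obtained by deleting at most $s$ nodes from $D$. Then combine 1 with (R2). ∎

### 3.3 Graphs with sufficiently many leaders

**Theorem 1.** *For every $A\ge1$ there are integers $l_0$ and $s$ such that the following holds for large $N$. For all but a fraction $e^{-AN}$ of the graphs on $N$ nodes, every eigenvector of $L$ with at least $l_0$ zero entries has at most $s$ nonzero entries.*

*Proof.* Take $s,c$ from Proposition 4 with $5(A+2)$ in place of $A$. Except with probability $e^{-(A+1)N}$, its first conclusion holds with $D=I$ for every $L[I]$ with $|I|\ge N/5$. Let $g>s$ be a large constant and put $l_0=3g$. Below, $N/5\le|I|\le N-g$.

*Step 1.* Suppose an eigenvector $y$ of $L[I]$ equals $1$ outside a set $S$ of at most $s$ nodes. Let $\delta_v$ count the neighbors of $v$ outside $I$. Then
$$\delta_v=\lambda-\sum_{u\in S}a_{uv}(1-y_u),\qquad v\in I\setminus S.$$
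Given the subgraph on $I$, this places $\delta|_{I\setminus S}$ in a fixed subspace of dimension at most $s+1$, hence of codimension at least $N/6$. The $\delta_v$ are independent binomial variables with atoms at most $g^{-1/2}$. Over all $I$ and $S$, the probability is at most $4^Ng^{-N/12}$.

*Step 2.* Let $T$ be disjoint from $I$, with $|T|\in\{g,3g\}$, and let $R$ be the $I\times T$ adjacency block. Call a subspace $E\subset\mathbb R^I$ *bad* if $\dim R^\top E<\frac34|T|$ and $E\cap\ker R^\top$ contains a vector $y$ with $\rho_{1/4}(y)\le e^{-cN/5}$.

Fix $E$. If it is bad, fewer than $\frac34|T|$ columns of $R$ already cut out $E\cap\ker R^\top$. The vector $y$ can be selected using only these columns, and all other columns must be orthogonal to it. By (P2), $E$ is bad with probability at most $2^{|T|}e^{-cN|T|/20}$.

Given all adjacencies other than those in $R$, the matrix $L[I]$ has at most $(|T|+1)^N$ possible values. Each has at most $N$ eigenspaces. For either value of $|T|$, the probability that some $L[I]$ has a bad eigenspace for some $T$ is therefore at most
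$$3^N(|T|+1)^N\,N\,2^{|T|}e^{-cN|T|/20}.$$
For large $g$, this bound and that of Step 1 are below $e^{-(A+1)N}$. Discard these events. By Remark 1 and Proposition 4, every eigenspace $E$ of $L[I]$ now satisfies
$$E\cap\ker R^\top\text{ contains a vector of support size}>s\ \Longrightarrow\ \dim R^\top E\ge\tfrac34|T|.\tag{6}$$

*Step 3.* Suppose an eigenvector of $L$ with eigenvalue $\lambda$ has more than $s$ nonzero entries and vanishes on a set of $3g$ nodes. Let $I_1$ be the complement of that set. Obtain $I_{j+1}$ by deleting any $g$ nodes from $I_j$, as long as at least $N/5$ remain. Put $m_j=\dim\ker(L[I_j]-\lambda)$.

By (6), $m_1\ge9g/4>g+s$. Whenever $m_j>g+s$, the vectors of this kernel that vanish on $I_j\setminus I_{j+1}$ form a space of dimension greater than $s$. One of them has more than $s$ nonzero entries. Proposition 2 and (6) then give $m_{j+1}\ge m_j+g/2$.

Hence $m_j\ge(N-|I_j|)/2$ for every $j$. At the last index $|I_j|<N/5+g$, so $m_j>|I_j|$. This is impossible. ∎

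For $j=1,2,3$, multiply the main term in Lemma 2(2) by $\frac12\binom{2j}j\binom n{2j}$, the number of sign vectors of order $j$ on the followers up to sign. The results are
$$M_1=\binom n2\Big(\frac12\Big)^{N-2},\qquad M_2=\frac9{2\pi N}\binom n4\Big(\frac38\Big)^{N-4},\qquad M_3=\frac{250}{9\pi^2N^2}\binom n6\Big(\frac5{16}\Big)^{N-6}.$$

**Theorem 2.** *There are absolute constants $l_0$ and $s$ with the following property. Prescribe $l\ge l_0$ leaders and $n\ge6$ followers. As $N=n+l\to\infty$, uniformly in $n$ and $l$, the fraction of connected graphs for which (1) is*

1. *uncontrollable is $(1+o(1))M_1$;*
2. *uncontrollable with no DCD nodes among the followers is $(1+o(1))M_2$;*
3. *uncontrollable with no DCD or QCD nodes among the followers is $(1+o(1))M_3$;*
4. *uncontrollable with no DCD, QCD or SCD nodes among the followers is $O(N^s(9/32)^N)$.*

*In particular, the criterion "controllable if and only if the followers contain neither DCD nor QCD nodes" fails for a fraction $(1+o(1))M_3$ of connected graphs.*

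*Proof.* Conditioning on connectedness changes the normalization by a factor $1+o(1)$. Take $l_0,s$ from Theorem 1 with $A=2$, and note that $e^{-2}<9/32$.

(*Upper bounds*) A connected uncontrollable graph has an eigenvector orthogonal to $\mathbf 1$ that vanishes on the leaders. By Theorem 1 and Lemma 2(1), outside an event of probability $O(N^s(9/32)^N)$, it is a multiple of a sign vector of order at most $3$. This proves 4. In statement $j\le3$, the order must be at least $j$. Lemma 2(2) bounds the probability by
$$(1+o(1))\sum_{i=j}^3M_i+O\big(N^s(9/32)^N\big)=(1+o(1))M_j.$$

(*Lower bounds*) For a sign vector $y$ of order $j$ on the followers, consider the event that $y$ is an eigenvector and the conclusion of Lemma 2(3) holds. These events are disjoint for different pairs $\pm y$, and their total probability is $(1+o(1))M_j$. By Lemma 1, each implies the property in statement $j$. ∎

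**Remark 2.** Under these hypotheses, the criterion misses only a proportion $(5/8+o(1))^N$ of the connected uncontrollable graphs. Almost all graphs that it misses contain SCD nodes.

### 3.4 Graphs with one or two leaders

**Lemma 7.** *Let $N\ge2$, $k\ge1$, and fix a node $v$. With probability at most $10\cdot2^{-k/2}$, the vectors $\mathbf 1,e_v,Le_v,L^2e_v,\dots$ have rank at most $N-k$ over $\mathbb F_2$.*

*Proof.* Modulo $2$, $L$ is uniform among symmetric matrices with $L\mathbf 1=0$. Put $x_j=L^je_v$ and $K_j=\operatorname{span}(\mathbf 1,x_0,\dots,x_{j-1})$. Let $\tau\ge1$ be the first $j$ with $x_j\in K_j$. The rank in question is $\tau+1$.

Revealing $x_0,\dots,x_j$ reveals exactly the restriction of $L$ to $K_j$. The remaining randomness is a uniform symmetric bilinear form on $\mathbb F_2^N/K_j$. If $\tau>j$, then $x_{j+1}$ is therefore uniform on a coset of $K_j^\perp$. Hence the conditional probability of $\tau=j+1$ is at most
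$$|K_{j+1}\cap K_j^\perp|\,2^{-(N-j-1)},$$
and $\mu_j=x_j\cdot x_{j+1}$ is a conditionally fair bit. For $j\ge\tau$, define $\mu_j$ by fresh fair bits, so that the whole sequence is independent.

The product $x_a\cdot x_b$ depends only on $a+b$. If $a+b=2i\ge2$, it equals $x_i\cdot x_i=x_i\cdot\mathbf 1=0$. If $a+b=2i+1$ with $i<\tau$, it equals $\mu_i$. On $\tau>j$, the condition that $\sum_{b=1}^jc_bx_b$ be orthogonal to $x_0,\dots,x_{j-1}$ thus splits by parity into two square systems. Their matrices are $(\mu_{a+b})_{0\le a,b<\lceil j/2\rceil}$ and $(\mu_{a+b+1})_{0\le a,b<\lfloor j/2\rfloor}$.

Let $X,X'$ be the sizes of their kernels. For a fixed nonzero vector, each successive equation involves a new fair bit. So $\mathbb EX,\mathbb EX'\le2$. Allowing for the coefficients of $\mathbf 1$ and $x_0$ gives $|K_{j+1}\cap K_j^\perp|\le4XX'$. By $\min(1,z)\le\sqrt z$ and the Cauchy–Schwarz inequality,
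$$\mathbb P(\tau=j+1)\le4\cdot2^{-(N-j-1)/2}.$$
Summing over $j\le N-k-2$ proves the lemma. ∎

**Theorem 3.** *There is an absolute $c>0$ such that, for large $N$:*

1. *all but a fraction $e^{-cN}$ of graphs are controllable from every set of at least two leaders;*
2. *all but a fraction $\exp(-c\sqrt{N/\log N})$ of graphs are controllable from every nonempty set of leaders. Equivalently, no eigenvector of their Laplacian has a zero entry.*

*Proof.* *Step 1.* Fix $I$ with $m=|I|\ge N/5$, and distinct $a,b\notin I$. Let $B=L[I]$, and let $r_a,r_b\in\{0,1\}^I$ be the neighborhoods of $a,b$ in $I$. Reveal $r_a+r_b$ and all adjacencies other than those between $I$ and $\{a,b\}$. This determines $B$. On the set $D$ where $r_a+r_b=1$, the entries of $r_a$ remain independent fair bits.

The pair $(D,\delta)$ is independent of the subgraph on $I$. Except with exponentially small probability, $|D|\ge0.495m$ and $\delta$ is nonconstant. No admissible vector is then constant, because $B\mathbf 1=\delta$. By Proposition 4(2) and (P2), there is an absolute $c_2>0$ such that
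$$\mathbb P(y\text{ is admissible and }r_a\cdot y=\alpha)\le e^{-c_2N}\tag{7}$$
whenever the vector $y$ and the number $\alpha$ are functions of $B$.

*Step 2.* Fix distinct $v,u$ and order the nodes as $w_1=v,w_2=u,w_3,\dots$. Put $I_j=\mathcal V\setminus\{w_1,\dots,w_j\}$ and $J=\lfloor3N/4\rfloor$. Let $\mathcal A$ be the event that, for $2\le j\le J$, the neighborhood of $w_j$ in $I_j$ is not orthogonal to any whole eigenspace of $L[I_j]$. By Remark 1 and (7), with $a=w_j$ and $b=w_1$, it fails with probability at most $N^2e^{-c_2N}$.

Assume $\mathcal A$, and suppose a $\lambda$-eigenvector of $L$ vanishes at $v$ and $u$. Put $E_j=\ker(L[I_j]-\lambda)$. The restricted eigenvector lies in $E_2$ and is orthogonal to $r_u$, so $\dim E_2\ge2$. If $\dim E_{j-1}\ge2$, some nonzero member vanishes at $w_j$, and hence $E_j\ne0$. Then $\mathcal A$ and (2) give $\dim E_j\ge\dim E_{j-1}+1$. Thus $\dim E_J\ge J>|I_J|$, which is impossible. A union bound over $v,u$ proves 1.

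*Step 3.* Fix $v$ and any $u\ne v$. Assume $\mathcal A$ and that $\mathcal G$ is connected. Suppose a $\lambda$-eigenvector $y$ vanishes at $v$. Then $\lambda\ne0$ and $y\perp\mathbf 1$, and by Step 2 one may take $y_u=1$. Let $k$ be the degree of $\lambda$ and put $k_0=\lfloor\sqrt{c_2N/(6\log N)}\rfloor$.

**Case I.** $k\le k_0$. With $B=L[I_2]$, one has $(B-\lambda)y|_{I_2}=r_u$. So $r_u\perp\ker(B-\lambda)$, and $\mathcal A$ forces $B-\lambda$ to be invertible. The condition $y\perp\mathbf 1$ becomes
$$r_u\cdot\operatorname{adj}(B-\lambda)\mathbf 1=-\det(B-\lambda).$$
The vector $\operatorname{adj}(B-\lambda)\mathbf 1$ is admissible, so (7) applies to each fixed $\lambda$. The minimal polynomial of $\lambda$ has all roots in $[0,N]$, and hence coefficients of modulus at most $(N+1)^{k_0}$. There are thus at most $N^{3k_0^2}\le e^{c_2N/2}$ candidates for $\lambda$. This case has probability at most $e^{-c_2N/2}$.

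**Case II.** $k>k_0$. The equations $Ly=\lambda y$, $y_v=0$ have a nonzero solution over $\mathbb Q(\lambda)$. Its conjugates are $k$ independent eigenvectors, all orthogonal to $\mathbf 1$ and to every $L^je_v$. The vectors in Lemma 7 therefore have rank at most $N-k$ over $\mathbb Q$, and hence over $\mathbb F_2$. This case has probability at most $10\cdot2^{-k_0/2}$.

A union bound over $v$ proves 2. ∎

## 4 Conclusion

Groups of at most four destructive nodes decide controllability on five nodes, and they also account for nearly all uncontrollable connected graphs of large order when there are at least $l_0$ leaders. In that range, double, quadruple and sextuple destructive nodes are the three leading causes of uncontrollability, and the frequency of each has been found asymptotically. With fewer leaders, almost all graphs are still controllable, but only upper bounds on the exceptions have been proved. The least valid value of $l_0$, and the true frequency of uncontrollability for a single leader, are not determined here.
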